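# Learning long memory with linear recurrent networks: global convergence of variable projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient training of diagonal linear recurrent networks on targets whose memory is a positive mixture of exponentials, such as a power law. No finite network represents a power law exactly and the loss is non-convex. Existing guarantees are local, or need a target of finite order or a very wide network. We eliminate the linear readout by least squares and run gradient descent on the logarithms of the decay rates. For integrable power laws, and more generally for log-concave distributions of time scales, we prove convergence to the global minimizer, at every width and from every initialization with distinct rates. For an arbitrary positive mixture with effective memory $T$, we prove that risk $\varepsilon$ is reached in polynomially many steps once the width is of order $\log T\,\log(T/\varepsilon)$.

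## 1 Introduction

Diagonal linear recurrences are the basic component of modern state space models [9, 19]. A layer of width $n$ convolves its input with a sum of $n$ exponentials. Its ability to capture long-range dependence therefore rests on learning a good set of decay rates.

Li, Han, E and Li [14, 15] identified two difficulties with this model, which they called the *curse of memory*. For a memory kernel decaying as $t^{-1-\omega}$, their approximation bound needs a width of order $\omega\varepsilon^{-1/\omega}$ for $L^1$ accuracy $\varepsilon$. They also showed that gradient training can stall on long plateaus. Much narrower networks do exist for power laws, since well-placed exponentials give errors $e^{-c\sqrt n}$ [5, 18]. However, their rates must spread over many orders of magnitude, and the loss has many non-optimal critical points where rates coincide.

This leaves open whether a gradient method can *find* a narrow network with long memory, and whether it can find the best network of a given width. We answer both questions positively for power laws when the readout is fitted by least squares at each step.

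### 1.1 Linear recurrent networks and variable projection

We consider the continuous-time network $\dot z_i=-w_iz_i+\xi$ with scalar input $\xi$ and output $\sum_{i=1}^n a_i\sqrt{2w_i}\,z_i$. The rates are parameterized exponentially, $w_i=e^{2\theta_i}$. The network convolves $\xi$ with $\sum_i a_ik_{\theta_i}$, where
$$k_\theta(t):=\sqrt{2w}\,e^{-wt},\qquad w=e^{2\theta}.$$

**Supervised learning.** The target convolves $\xi$ with a *memory kernel* $h$. For white noise input, the mean square error is
$$\mathcal R(a,\theta):=\Big\|h-\sum_{i=1}^n a_ik_{\theta_i}\Big\|^2_{L^2(0,\infty)}.$$
Up to the parameterization, this is the objective of [14, Sec. 5]. The following assumption is in force throughout.

**Assumption 1 (Completely monotone memory).** We have $h(t)=\int e^{-xt}\,d\nu(x)$ for a nonzero positive measure $\nu$ on $(0,\infty)$. Both $h(0)$ and $\|h\|_{L^1}$ are finite.

We rescale $h$ so that $\int(2x)^{-1/2}d\nu=1$, which only rescales the step size below. Let $m$ be the image of $(2x)^{-1/2}d\nu$ under $u=\frac12\log x$. It is a probability measure, and
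$$h=\int k_u\,dm(u),\qquad M:=\int\cosh u\,dm(u)=\frac{h(0)+\|h\|_{L^1}}{2\sqrt2}\in[1,\infty).$$
A second assumption is needed only for exact global optimality.

**Assumption 2 (Log-concave time scales).** The measure $\nu$ has a density $f$ such that $u\mapsto f(e^u)$ is log-concave.

**Examples of targets.**

- *Power laws.* For $\omega>0$, the kernel $(1+t)^{-1-\omega}$ has $f(x)\propto x^\omega e^{-x}$ and satisfies both assumptions.
- *Other slowly decaying kernels.* Both assumptions hold for $e^{-\sqrt t}$, where $f(x)\propto x^{-3/2}e^{-1/(4x)}$. They also hold when $f$ is any power of $x$ restricted to a compact subinterval of $(0,\infty)$.
- *Symmetric systems.* Assumption 1 holds for $h(t)=c^\top e^{-tA}c$ with $c\neq0$ and $A$ symmetric positive definite, in any dimension.

**Variable projection.** We call $\theta\in\mathbb R^n$ *simple* if its entries are pairwise distinct. For such $\theta$, the *reduced risk* is $\mathcal L(\theta):=\min_a\mathcal R(a,\theta)$. Variable projection [8] minimizes this function, and we do so by plain gradient descent:
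$$\theta^{k+1}=\theta^k-\tau\nabla\mathcal L(\theta^k),\qquad \theta^0\text{ simple},\qquad 0<\tau\le\frac1{8n}.\tag{1}$$
One step consists of fitting $a$ by least squares and taking a gradient step on $\mathcal R$ in $\theta$. There is no regularization, noise or projection, and the step size does not depend on the length of the memory.

### 1.2 Contributions and related works

**Contributions.** The following results hold for every simple initialization.

- Under Assumption 1, the iteration (1) reaches risk $\varepsilon$ at width $O(\log T\,\log(T/\varepsilon))$ in a number of steps polynomial in $T/\varepsilon$, where $T$ is the effective memory (Theorem 4.2). The order of the target, which may be infinite, plays no role.
- If Assumption 2 also holds, the best network of width $n$ is unique and (1) converges to it, for every $n$ (Theorem 4.3).
- For the power law $(1+t)^{-1-\omega}$ with $\omega\le1$, the trained network has $L^1$ error at most $\varepsilon$ at width $O(\omega^{-2}\log^2\frac2{\omega\varepsilon})$ (Corollary 4.4). This width is polynomial in $1/\omega$.

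All statements concern the population risk.

**Training of linear recurrent networks.** Hardt, Ma and Recht [10] prove convergence for targets of finite order, under conditions on their poles and with a model at least as large as the target. The landscape of that realizable problem was studied earlier in system identification and adaptive filtering [17, 20]. Other guarantees hold for wide networks that stay close to their initialization [1, 6]. Spectral filtering [11] learns symmetric systems of any order with polylogarithmically many fixed filters. It needs no positivity of $\nu$, but it is a convex method that does not train a recurrence. The plateaus of [14] arise from a delayed bump in the memory, which Assumption 1 excludes.

**Best approximation by exponential sums.** The expression of the least squares error through a Blaschke product [22] and the first-order optimality conditions [16] are classical. Kammler [12] studied best $L^2$ approximations of completely monotone functions. In the equivalent language of rational approximation, uniqueness is known when the support of $\nu$ is short enough [3]. It is also known for large $n$ when $\nu$ lives on a compact interval and satisfies Szegő's condition [2]. Neither result covers power laws. For symmetric systems, local convergence of the iterative rational Krylov algorithm is proved in [7]. To our knowledge, both the global convergence of gradient descent and uniqueness under Assumption 2 are new. Our uniqueness proof combines Markov's monotonicity theorem [21, §6.12] with the use of log-concavity familiar from scalar quantization [13].

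**Elimination of the readout.** Fitting the linear layer infinitely fast has given convergence proofs for two-layer networks in the work of Marion and Berthier [23] and of Barboni, Peyré and Vialard [4]. The latter compute the unregularized reduced risk in closed form at infinite width and then study the features alone. We use the same reduction at finite width, where the main difficulty is to control collisions between neurons.

### 1.3 Mathematical preliminaries and notations

Write $[n]=\{1,\dots,n\}$ and $\operatorname{sech}=1/\cosh$. For $A\subset[n]$, set
$$b_A(u):=\prod_{j\in A}\tanh(u-\theta_j),\qquad b:=b_{[n]},\qquad b_{-i}:=b_{[n]\setminus\{i\}}.$$
The function $\log|b_A|$ is concave on every interval free of zeros. A *gap* is the distance between two consecutive entries of $\theta$, taken in increasing order. We have $\langle k_u,k_s\rangle=\operatorname{sech}(u-s)$ and
$$e^{-|s|}\operatorname{sech}u\le\operatorname{sech}(u-s)\le4e^{-|s|}\cosh u.\tag{2}$$
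For two points $\theta_p=s-d/2$ and $\theta_q=s+d/2$,
$$\begin{aligned}\sinh(u-\theta_p)\sinh(u-\theta_q)&=\sinh^2(u-s)-\sinh^2(d/2),\\ \cosh(u-\theta_p)\cosh(u-\theta_q)&=\cosh^2(u-s)+\sinh^2(d/2).\end{aligned}\tag{3}$$

We use partial fractions in the following form. Let $\varphi$ be a rational function of $e^u$ with simple poles, such that $\varphi(u+\mathrm i\pi)=-\varphi(u)$ and $\varphi(u)\to0$ as $\operatorname{Re}u\to\pm\infty$. By Liouville's theorem,
$$\varphi(u)=\sum_z\frac{\operatorname{Res}_z\varphi}{\sinh(u-z)},\tag{4}$$
where $z$ runs over the poles modulo $\mathrm i\pi$. A pole at $\theta_j+\mathrm i\pi/2$ thus contributes $\mathrm i\operatorname{Res}\varphi\cdot\operatorname{sech}(u-\theta_j)$. Recall also that $\tanh(u+\mathrm i\pi/2)=\coth u$.

## 2 Reduced risk of a linear recurrent network

We first express the reduced risk and its gradient as integrals against the signed measure $b\,dm$. We then show how to change the sign pattern of this measure.

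### 2.1 Closed form of the reduced risk

**Lemma 2.1.** *Let $\theta$ be simple, $J\subset[n]$ and $\beta_j:=b_{J\setminus\{j\}}(\theta_j)$ for $j\in J$. Then*
$$\frac{1-b_J(u)b_J(s)}{\cosh(u-s)}=\sum_{j\in J}\frac{b_{J\setminus\{j\}}(s)}{\beta_j}\operatorname{sech}(s-\theta_j)\operatorname{sech}(u-\theta_j),\tag{5}$$
$$\frac{b_J(u)-b_J(s)}{\sinh(u-s)}=\sum_{j\in J}\frac1{\beta_j}\operatorname{sech}(s-\theta_j)\operatorname{sech}(u-\theta_j).\tag{6}$$

*Proof.* By continuity we may assume $b_J(s)\ne0$. As functions of $u$, the left-hand sides have removable singularities at $s+\mathrm i\pi/2$ and at $s$ respectively. Their poles are the points $\theta_j+\mathrm i\pi/2$, where $b_J$ has residue $1/\beta_j$. Apply (4). ∎

Define
$$G(s):=\int b(u)\operatorname{sech}(u-s)\,dm,\qquad \Gamma_i:=\int b_{-i}(u)\operatorname{sech}(u-\theta_i)\,dm,\qquad F_i:=\Gamma_i\,G(\theta_i).$$
The integrand of $\Gamma_i$ is $b(u)/\sinh(u-\theta_i)$. Such quotients are always extended by continuity.

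**Proposition 2.2.** *Let $\theta$ be simple and let $\hat h=\sum_ia_ik_{\theta_i}$ be the least squares fit. Then $a_i=\Gamma_i/b_{-i}(\theta_i)$ and $\langle h-\hat h,k_s\rangle=b(s)G(s)$. Moreover,*
$$\mathcal L(\theta)=\iint\frac{b(u)b(v)}{\cosh(u-v)}\,dm(u)\,dm(v)=\Big\|\int b(u)k_u\,dm\Big\|^2,\qquad\nabla\mathcal L(\theta)=-2F.\tag{7}$$

*Proof.* Let $\ell_j(s)=b_{-j}(s)\operatorname{sech}(s-\theta_j)/b_{-j}(\theta_j)$. By (5) with $J=[n]$,
$$\Big\langle k_s-\sum_j\ell_j(s)k_{\theta_j},\,k_u\Big\rangle=b(s)b(u)\operatorname{sech}(u-s).$$
This vanishes at each $u=\theta_j$, so $\sum_j\ell_j(s)k_{\theta_j}$ is the orthogonal projection of $k_s$. Integrating against $m$ gives all the formulas except the gradient.

For the gradient, we have $\partial_{\theta_i}b(u)=-b(u)\,[\coth(u-\theta_i)-\tanh(u-\theta_i)]$. By symmetry in $u$ and $v$,
$$\partial_{\theta_i}\mathcal L=-2\iint\frac{b(u)b(v)}{\cosh(u-v)}\,[\coth(u-\theta_i)-\tanh(v-\theta_i)]\,dm\,dm.$$
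The bracket equals $\cosh(u-v)/[\sinh(u-\theta_i)\cosh(v-\theta_i)]$, so the integral factorizes as $\Gamma_iG(\theta_i)$. ∎

To compare two neurons $\theta_p=s-d/2<\theta_q=s+d/2$, we introduce
$$W(u):=\frac{\sinh(u-\theta_p)-\sinh(u-\theta_q)}{\cosh(u-\theta_p)\cosh(u-\theta_q)}=\frac{2\sinh(d/2)\cosh(u-s)}{\cosh^2(u-s)+\sinh^2(d/2)}.\tag{8}$$
The mean value theorem gives $0\le W\le d$. Since $\Gamma_q-\Gamma_p=\int b_{[n]\setminus\{p,q\}}W\,dm$, we get $|\Gamma_q-\Gamma_p|\le d$.

**Lemma 2.3.** *Each step of (1) multiplies each difference $\theta_q-\theta_p$ by a factor in $[1-4\tau,1+4\tau]\subset[\frac12,\frac32]$. In particular, the iterates are simple and keep their order. The sequence $\mathcal L(\theta^k)$ is non-increasing, and*
$$\sum_{k\ge0}\|F(\theta^k)\|_2^2\le\frac1{2\tau}.\tag{9}$$

*Proof.* We have $|\Gamma_i|\le1$, $|G|\le1$ and $|G'|\le1$. Hence $|F_q-F_p|\le2|\theta_q-\theta_p|$, which proves the first claim.

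The functions $\tanh$, $\operatorname{sech}$ and $\tanh\cdot\operatorname{sech}$ are 1-Lipschitz, so $|\partial_{\theta_j}F_i|\le2$. Formula (7) therefore extends $\mathcal L$ to a function on $\mathbb R^n$ with $\|\nabla^2\mathcal L\|\le4n$. Each step decreases $\mathcal L$ by at least $\frac\tau2\|\nabla\mathcal L\|_2^2=2\tau\|F\|_2^2$, and $0\le\mathcal L\le1$. ∎

### 2.2 Correction of the sign

Multiplying $b$ by $b_J$ removes its sign changes at the neurons of $J$. For a given $J\subset[n]$, set
$$H(s):=\int b\,b_J\operatorname{sech}(u-s)\,dm,\qquad\Lambda_i:=\int b_{-i}\,b_J\operatorname{sech}(u-\theta_i)\,dm,$$
$$R(s):=\sum_{j\in J}\frac{G(\theta_j)}{\beta_j}\operatorname{sech}(s-\theta_j),\qquad S(s):=\sum_{j\in J}\frac{G(\theta_j)}{\beta_j}\,b_{J\setminus\{j\}}(s)\operatorname{sech}(s-\theta_j).$$

**Lemma 2.4.** *For simple $\theta$, all $s\in\mathbb R$ and all $i\in[n]$,*
$$G(s)=b_J(s)H(s)+S(s),\qquad\Lambda_i=b_J(\theta_i)\Gamma_i+R(\theta_i),\tag{10}$$
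$$F_i=H(\theta_i)\Lambda_i-H(\theta_i)R(\theta_i)+\Gamma_iS(\theta_i).\tag{11}$$

*Proof.* Multiply (5), and (6) with $s=\theta_i$, by $b(u)$ and integrate. This gives (10), and (11) follows by substitution. ∎

Thus $F_i$ is close to $H(\theta_i)\Lambda_i$ whenever the ratios $G(\theta_j)/\beta_j$, $j\in J$, are small. We will choose $J$ so that this holds and $b\,b_J$ has essentially constant sign.

## 3 Properties of critical points of the reduced risk

We now describe the points where the gradient is small but the risk is not. Fix $\varepsilon\in(0,1]$ and $U\ge1$ such that
$$\int_{|u|>U}\cosh u\,dm\le\frac{\varepsilon}{64M}.\tag{12}$$
Every large enough $U$ qualifies. Set
$$\alpha:=\frac\varepsilon M,\qquad\eta:=\frac{\alpha}{64M},\qquad\sigma:=\frac{\alpha e^{-U}}2,\qquad\gamma:=\frac{\eta^6e^{-3U}}{n^2}.$$
Note that $\eta\le1/64$ and $32\eta e^{-U}\le\sigma\le1$. In Sections 3.1 to 3.3, $\theta$ is a simple point with
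$$\mathcal L(\theta)\ge\varepsilon\qquad\text{and}\qquad\|F(\theta)\|_\infty\le\gamma^2.\tag{13}$$
No lower bound on its gaps is assumed.

### 3.1 Almost nonnegative functions

We call $\psi:\mathbb R\to[-1,1]$ *almost nonnegative* if $\psi\ge-\eta$ on $[-U,U]$. This class is stable under products. It contains $b_{\{p,q\}}$ whenever $|\theta_p-\theta_q|<\eta$.

**Lemma 3.1.** *Let $\psi$ be almost nonnegative with $|\psi|\ge b^2$. Let $s\in\mathbb R$ and $\frac45\operatorname{sech}(u-s)\le V(u)\le\frac65\operatorname{sech}(u-s)$. Then*
$$\int\psi V\,dm\ge\frac\alpha2e^{-|s|}.$$
*In particular, the integral is at least $\sigma$ when $|s|\le U$.*

*Proof.* By (7) and the Cauchy–Schwarz inequality,
$$\varepsilon\le\Big(\int|b|\,dm\Big)^2\le M\int b^2\operatorname{sech}u\,dm.$$
Also $\psi\ge b^2-2\eta-2\cdot\mathbf 1_{|u|>U}$. Using (2) and (12), we obtain
$$e^{|s|}\int\psi V\,dm\ge\frac45\alpha-\frac65\cdot8\Big(\eta M+\frac\alpha{64}\Big)=\frac\alpha2.\qquad∎$$

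The next lemma selects the sign changes that need to be corrected.

**Lemma 3.2.** *Every $A\subset[n]$ has a subset $J$ such that:*

1. *$b_Ab_J$ is almost nonnegative;*
2. *$|\beta_j|\ge\eta$ for every $j\in J$;*
3. *$|b_J(\theta_i)|\ge\eta\tanh\eta$ for every $i\in A$ with $|\theta_i-\theta_j|\ge\eta$ for all $j\in J$.*

*Proof.* The set $\{|b_A|\le\eta\}$ is a finite union of disjoint compact intervals, and it contains all zeros of $b_A$. Form $J$ by choosing one zero in each interval that contains an odd number of them. Then $b_{A\setminus J}$ has an even number of zeros in each interval, so it is positive outside their union. Hence $b_Ab_J=b_J^2\,b_{A\setminus J}$ is positive outside the union and has modulus at most $\eta$ inside it. This proves 1.

Fix one of the intervals, and remove from $b_J$ the factor chosen in it, if any. The remaining product has no zero in the interval and has modulus at least $|b_A|=\eta$ at both endpoints. By log-concavity, its modulus is at least $\eta$ on the whole interval. This proves 2 and 3. ∎

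### 3.2 Separated neurons are active

The product $F_j=\Gamma_jG(\theta_j)$ can be small through either factor. The following lemma, which is the main step of the analysis, rules out the first factor.

Call $K\subset[n]$ *admissible* if the points $\theta_j$, $j\in K$, lie in $[-U,U]$ at mutual distances at least $\eta$, and if $b_{[n]\setminus K}$ or its negative is almost nonnegative.

**Lemma 3.3.** *If $K$ is admissible, then $|\Gamma_j|>\gamma$, and hence $|G(\theta_j)|\le\gamma$, for all $j\in K$.*

*Proof.* Suppose that $I:=\{j\in K:|\Gamma_j|\le\gamma\}$ is nonempty, and let $A=K\setminus I$. By (13), $|G(\theta_j)|\le\gamma$ for $j\in A$. Let $J\subset A$ be given by Lemma 3.2. We build a function $\varphi$ for which $\int b\varphi\,dm$ must be both large and small.

Order $I$ by position. Let $j_0$ be its first element and, if $|I|$ is even, let $j_1$ be its last. Group the other elements of $I$ into consecutive pairs $s_l\pm d_l/2$. Set
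$$Q_l(u):=\frac{\sinh^2(u-s_l)+\sinh^2(d_l/2)}{\sinh^2(u-s_l)-\sinh^2(d_l/2)},\qquad\varphi(u):=b_J(u)\,\frac{\coth(u-\theta_{j_1})}{\sinh(u-\theta_{j_0})}\prod_lQ_l(u),$$
omitting the factor $\coth$ when $|I|$ is odd.

*Lower bound.* By (3), we have $b\varphi=\psi\operatorname{sech}(u-\theta_{j_0})$ with
$$\psi=b_{[n]\setminus K}\cdot b_Ab_J\cdot\prod_l\frac{\sinh^2(u-s_l)+\sinh^2(d_l/2)}{\cosh^2(u-s_l)+\sinh^2(d_l/2)}.$$
If the $l$-th pair is $\{p,q\}$, the $l$-th fraction lies between $|b_{\{p,q\}}|$ and $1$. Thus $|\psi|\ge|b\,b_J|\ge b^2$, and $\psi$ or $-\psi$ is almost nonnegative. Lemma 3.1 gives $|\int b\varphi\,dm|\ge\sigma$.

*Upper bound.* By (4),
$$\varphi(u)=\sum_{j\in I}\frac{c_j}{\sinh(u-\theta_j)}+\sum_{j\in J}\frac{c_j}{\cosh(u-\theta_j)},$$
where $|c_j|$ is the modulus of the corresponding residue. On the line $\operatorname{Im}u=\pi/2$, every factor of $\varphi$ other than $b_J$ has modulus at most $1$. Hence $|c_j|\le1/|\beta_j|\le1/\eta$ for $j\in J$.

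Now let $j\in I$. The factor that is singular at $\theta_j$ has a residue of modulus $1$ or $\tanh(d_l/2)$. Consider a pair that does not contain $j$. Its two points lie on the same side of $\theta_j$, at distances $r_l<r_l'$. With $y=\sinh\frac{r_l'-r_l}2\big/\sinh\frac{r_l'+r_l}2$, we have
$$0<Q_l(\theta_j)=\frac{1+y^2}{1-y^2}\le\frac{1+y}{1-y}=\frac{\tanh(r_l'/2)}{\tanh(r_l/2)}.$$
On each side of $\theta_j$, the intervals $[r_l,r_l']$ are disjoint and contained in $[\eta,\infty)$. By telescoping, the product over one side is at most $\coth(\eta/2)\le3/\eta$. The factors $\coth$ and $1/\sinh$, when not singular at $\theta_j$, are also at most $3/\eta$ in modulus, and $|b_J(\theta_j)|\le1$. So $|c_j|\le(3/\eta)^4$, and
$$\Big|\int b\varphi\,dm\Big|=\Big|\sum_{j\in I}c_j\Gamma_j+\sum_{j\in J}c_jG(\theta_j)\Big|\le\frac{81n\gamma}{\eta^4}\le81\eta^2e^{-U}<\sigma.$$
This contradicts the lower bound. ∎

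### 3.3 Confinement and repulsion

**Proposition 3.4.** *Let $\theta$ be simple and satisfy (13).*

1. *If $|\theta_i|>U$, then $\operatorname{sign}(\theta_i)F_i\le-\frac18\alpha^2e^{-2|\theta_i|}$.*
2. *If $\|\theta\|_\infty\le U$ and $0<\theta_q-\theta_p<\eta$, then $F_q-F_p\ge\frac12\sigma^2(\theta_q-\theta_p)$.*
3. *If $\|\theta\|_\infty\le U$ and all gaps are at least $\eta$, then $n\le15U\log(1/\eta)$.*

*Proof.* We obtain admissible sets by *thinning*. Scan a given set of neurons from left to right. If the current neuron is at distance less than $\eta$ from the next one, discard both. Otherwise keep the current one. The kept neurons are $\eta$-separated, and the product of the discarded factors is almost nonnegative.

In each case below we choose an admissible $K$ and apply Lemma 2.4 with the subset $J\subset K$ of Lemma 3.2. By Lemma 3.3,
$$|G(\theta_j)/\beta_j|\le\gamma/\eta\qquad(j\in J).\tag{14}$$

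*Proof of 1.* Let $K$ be obtained by thinning the neurons in $[-U,U]$. The product of the factors of the neurons outside $[-U,U]$ has a constant sign $\varsigma$ on this interval, so $K$ is admissible. Both $\varsigma\,b\,b_J$ and $-\operatorname{sign}(\theta_i)\,\varsigma\,b_{-i}b_J$ are almost nonnegative and have modulus at least $b^2$. Lemma 3.1 gives
$$-\operatorname{sign}(\theta_i)H(\theta_i)\Lambda_i\ge\tfrac14\alpha^2e^{-2|\theta_i|}.$$
By (2), $|H(\theta_i)|$ and $|\Gamma_i|$ are at most $4Me^{-|\theta_i|}$. By (14), $|R(\theta_i)|$ and $|S(\theta_i)|$ are at most $2n\gamma\eta^{-1}e^{U-|\theta_i|}$. The last two terms of (11) therefore total at most
$$16Mn\gamma\eta^{-1}e^Ue^{-2|\theta_i|}\le16M\eta^5e^{-2|\theta_i|}\le\tfrac18\alpha^2e^{-2|\theta_i|}.$$

*Proof of 2.* Let $d=\theta_q-\theta_p$, and let $K$ be obtained by thinning $[n]\setminus\{p,q\}$. Then $K$ is admissible. Both $b\,b_J$ and $\psi:=b_{[n]\setminus\{p,q\}}b_J$ are almost nonnegative and have modulus at least $b^2$. Since $d<1/64$, formula (8) shows that Lemma 3.1 applies to $V=W/d$. We obtain
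$$H(\theta_p)\ge\sigma,\qquad H(\theta_q)\ge\sigma,\qquad\Lambda_q-\Lambda_p=\int\psi W\,dm\ge\sigma d.$$

Put $E=n^2\gamma/\eta=\eta^5e^{-3U}$. By (14), the functions $R$ and $S$ are bounded by $E$ and are $E$-Lipschitz. The quantities $H(\theta_i)$ and $\Gamma_i$ are bounded by $1$ and change by at most $d$ from $i=p$ to $i=q$. So the last two terms of (11) change in total by at most $4Ed$. Moreover, (11) and (13) give $|\Lambda_p|\le(\gamma^2+2E)/\sigma\le3E/\sigma$. Hence
$$F_q-F_p\ge H(\theta_q)(\Lambda_q-\Lambda_p)-|\Lambda_p|\,d-4Ed\ge\Big(\sigma^2-\frac{7E}\sigma\Big)d.$$
The claim follows because $E\le\sigma^3/14$.

*Proof of 3.* Here $K=[n]$ is admissible, and $H\ge\sigma$ on $[-U,U]$. If some $i$ were not in $J$, then (10) and Lemma 3.2 would give
$$16\eta^3e^{-U}\le\sigma\eta\tanh\eta\le|b_J(\theta_i)|H(\theta_i)\le|G(\theta_i)|+|S(\theta_i)|\le\frac{2n\gamma}\eta,$$
which is false. So $J=[n]$, and $|b_{-j}(\theta_j)|\ge\eta$ for every $j$.

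If an interval of length $1$ contains $p\geq1$ neurons, it follows that $\eta\le(\tanh1)^{p-1}\le e^{-(p-1)/4}$. Thus $p\le5\log(1/\eta)$. Finally, $[-U,U]$ is covered by at most $3U$ such intervals. ∎

### 3.4 Uniqueness of the simple critical point

For exact critical points we recover the classical link with Gaussian quadrature.

**Lemma 3.5.** *Let $\theta$ be a simple critical point with $\mathcal L(\theta)>0$. Then $P(x)=\prod_i(x-w_i)$ is orthogonal to all polynomials of degree less than $n$ for the measure $d\nu(x)/\prod_i(x+w_i)^2$. Moreover, all $a_i$ are positive and $\int_0^\infty(h-\hat h)\,dt\ge0$.*

*Proof.* Take $\varepsilon$ small enough and $U$ large enough that (12) and (13) hold and $[n]$ is admissible. Lemma 3.3 gives $\Gamma_i\ne0$, so $G(\theta_i)=0$ for all $i$. Thus $R=S=0$ for every choice of $J$.

With $J=[n]$, (10) gives $\Lambda_i=0$. In the variable $x=e^{2u}$ this reads
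$$\int\frac{P(x)^2}{x-w_i}\,\frac{d\nu(x)}{\prod_j(x+w_j)^2}=0.$$
The polynomials $P/(x-w_i)$ span those of degree less than $n$, which proves orthogonality. The same choice of $J$ gives $\langle h-\hat h,k_s\rangle=b(s)^2H(s)\ge0$. So the Laplace transform of $h-\hat h$ is nonnegative, including in the limit at $0$.

With $J=[n]\setminus\{i\}$, (10) gives $b_{-i}(\theta_i)\Gamma_i=\int b_{-i}^2\operatorname{sech}(u-\theta_i)\,dm>0$. Hence $a_i>0$. ∎

The next lemma is a form of Markov's theorem [21, §6.12]. We include the proof because our weights may have different supports.

**Lemma 3.6.** *Let $f_0,f_1\ge0$ be linearly independent in $L^1(0,\infty)$, with finite moments up to order $2n$. Suppose that $f_0(x)f_1(y)\ge f_0(y)f_1(x)$ for $x<y$. Then, for every $j$, the $j$-th zero of the orthogonal polynomial of degree $n$ is strictly larger for $f_1$ than for $f_0$.*

*Proof.* Let $f_s=(1-s)f_0+sf_1$, and let $P_s$ be its monic orthogonal polynomial of degree $n$. The zeros $x_1(s)<\dots<x_n(s)$ are simple and depend smoothly on $s\in[0,1]$. For $0<s<1$, the bounded function $\chi=(f_1-f_0)/f_s$ is non-decreasing on $\{f_s>0\}$ and is not almost everywhere constant there.

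Differentiate the identity $\int P_s^2f_s/(x-x_j)\,dx=0$ in $s$. The terms involving $\dot x_l$ with $l\ne j$ vanish by orthogonality. For any constant $c$, this leaves
$$\dot x_j\int\frac{P_s^2}{(x-x_j)^2}f_s\,dx=\int P_s^2\,\frac{\chi(x)-c}{x-x_j}\,f_s\,dx.$$
Choose $c$ between the values of $\chi$ to the left and to the right of $x_j$. The right-hand side is then positive, so $\dot x_j>0$. ∎

**Proposition 3.7.** *Under Assumption 2, we have $\inf\mathcal L>0$, and $\mathcal L$ has at most one simple critical point up to permutation.*

*Proof.* Formula (7) extends $\mathcal L$ continuously to the compact set $[-\infty,\infty]^n$. Since $m$ has a density, $b\,dm$ is never the zero measure. By injectivity of the Laplace transform, $\mathcal L$ does not vanish on this set.

Suppose that $w\ne w'$ are the increasingly ordered rates of two simple critical points. Exchanging them if needed, we have $c:=\max_jw_j'/w_j>1$. Set $v=w'/c$, so that $v_j\le w_j$ for all $j$, with equality for some $j$. By Lemma 3.5 and a change of variable, $v$ and $w$ are the zeros of the orthogonal polynomials of degree $n$ for the respective weights
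$$f_0(x)=\frac{f(cx)}{\prod_j(x+v_j)^2},\qquad f_1(x)=\frac{f(x)}{\prod_j(x+w_j)^2}.$$
Their moments up to order $2n$ are finite because $f$ is integrable.

Assumption 2 gives $f(cx)f(y)\ge f(cy)f(x)$ for $x<y$. Each ratio $(x+v_j)/(x+w_j)$ is non-decreasing. Hence $f_0(x)f_1(y)\ge f_0(y)f_1(x)$ for $x<y$.

If $f_0$ and $f_1$ were proportional, $f$ would be positive on $(0,\infty)$. The ratio $f(x)/f(cx)$ would then be both non-decreasing and non-increasing, hence constant. The integrals of $f$ over $[c^l,c^{l+1}]$, $l\in\mathbb Z$, would form a geometric sequence, contradicting integrability. Lemma 3.6 therefore gives $v_j<w_j$ for all $j$, a contradiction. ∎

## 4 Convergence of gradient descent

Proposition 3.4 shows that, when training is slow, distant neurons move back towards $[-U,U]$ and close neurons separate exponentially fast. We now turn this into a bound on the number of steps.

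### 4.1 Polynomial convergence time

We keep the constants of Section 3. A point $\theta$ is *regular* if $\|F(\theta)\|_\infty\le\gamma^2$, $\|\theta\|_\infty\le U$, and all its gaps are at least $\eta$. Let $d_0\in(0,1]$ be a lower bound on the gaps of $\theta^0$, and set
$$D:=e^{2\|\theta^0\|_\infty}+\frac{65M^2}{\gamma^4},\qquad g:=\frac{\alpha^2}{8D},\qquad N:=\frac1{2\tau g^2}.$$
Note that $g\le\gamma^2$ and $g\le\sigma^2\eta/16$.

**Lemma 4.1.** *The number of indices $k$ for which $\mathcal L(\theta^k)\ge\varepsilon$ and $\theta^k$ is not regular is at most*
$$N+\frac{2\,(N+n\log(1/d_0))}{\tau\sigma^2}.$$

*Proof.* The indices with $\mathcal L(\theta^k)\ge\varepsilon$ form an initial segment of $\mathbb N$. We consider only these.

*The iterates stay bounded.* Let $Y_i=\max(e^{2|\theta_i|},e^{2U+1})$. By (2), each step moves $\theta_i$ by at most $\min(\frac14,\,32\tau M^2e^{-2|\theta_i|})$. It therefore increases $Y_i$ by at most $128\tau M^2$. If $\|F\|_\infty\le\gamma^2$, then $Y_i$ does not increase, by Proposition 3.4(1). By (9), there are at most $1/(2\tau\gamma^4)$ other steps. Since $e^{2U+1}\le\gamma^{-4}$, we conclude that $e^{2|\theta_i^k|}\le D$.

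*Slow steps widen small gaps.* Call a step *slow* if $\|F\|_\infty<g$. By (9), at most $N$ steps are not slow. At a slow step we have $\|\theta\|_\infty\le U$, since otherwise Proposition 3.4(1) would give $|F_i|\ge\alpha^2/(8D)=g$ for some $i$.

By Proposition 3.4(2), every gap $d<\eta$ then satisfies $\sigma^2d/2\le2g$, so $d\le\eta/4$. The step multiplies such a gap by a factor in $[1+\tau\sigma^2,\frac32]$, and leaves it below $\eta/2$. Every gap $d\ge\eta$ remains at least $\eta/2$.

*Counting.* Consider the potential
$$\Phi:=\sum_{\text{gaps }d}\log\min(1,2d/\eta)\le0.$$
Initially $\Phi\ge-n\log(1/d_0)$. By Lemma 2.3, any step decreases $\Phi$ by at most $8\tau n\le1$. A slow step does not decrease $\Phi$. A slow step from a point that is not regular involves a gap smaller than $\eta$, so it increases $\Phi$ by at least $\log(1+\tau\sigma^2)\ge\tau\sigma^2/2$. There are thus at most $2(N+n\log(1/d_0))/(\tau\sigma^2)$ such steps. ∎

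Condition (12) says that the rates of the target lie essentially in $[1/T,T]$, where $T:=e^{2U}$. We call $T$ the *effective memory*. The condition also implies $M^2\le T$.

**Theorem 4.2.** *Let Assumption 1 hold. Let $\varepsilon\in(0,1]$ and $U\ge1$ satisfy (12), and suppose that*
$$n>15\,U\log(64M^2/\varepsilon).$$
*Then, for every simple initialization, the iterates of (1) satisfy $\mathcal L(\theta^k)<\varepsilon$ for all*
$$k\ge\frac1\tau\Big(\frac{nTe^{\|\theta^0\|_\infty}}\varepsilon\Big)^C\Big(1+\log\frac1{d_0}\Big),$$
*where $C$ is an absolute constant.*

*Proof.* By Proposition 3.4(3), no point with $\mathcal L\ge\varepsilon$ is regular. Lemma 4.1 therefore bounds the number of iterates with $\mathcal L\ge\varepsilon$. The quantities $1/\sigma$ and $1/g$ are bounded by fixed powers of $nTe^{\|\theta^0\|_\infty}/\varepsilon$, which is at least $e^2$. ∎

For example, consider $h(t)=c^\top e^{-tA}c$, where $A$ is symmetric with spectrum in $[1/T,T]$ and $T\ge e^2$. The width $8\log T\,\log(64T/\varepsilon)$ suffices, whatever the dimension of $A$. We have not tried to optimize the exponent $C$.

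### 4.2 Convergence to the global minimizer

**Theorem 4.3.** *Let Assumptions 1 and 2 hold, and let $n\ge1$. The risk $\mathcal R$ has a unique global minimizer $(a^*,\theta^*)$ up to permutation of the neurons. For every simple initialization, the iterates of (1) and their least squares readouts converge to this minimizer, up to permutation.*

*Proof.* Apply Lemma 4.1 with $\varepsilon=\inf\mathcal L$, which is positive by Proposition 3.7. All but finitely many iterates are regular, so they lie in a compact set of simple points. By (9), every accumulation point is critical. The order of the neurons is preserved, so Proposition 3.7 implies that $\theta^k$ converges. Up to permutation, its limit $\theta^*$ does not depend on $\theta^0$. The readouts converge by Proposition 2.2.

By monotonicity, $\mathcal L(\theta^*)\le\mathcal L(\theta^0)$ for every simple $\theta^0$. Any network of width $n$ can be written with a simple $\theta$, by merging equal rates and adding neurons of weight zero. Thus $(a^*,\theta^*)$ is a global minimizer.

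Conversely, write any global minimizer in this way. Its rates form a simple critical point of $\mathcal L$, hence a permutation of $\theta^*$. Its weights are positive by Lemma 3.5, so no neuron was added and the minimizer is $(a^*,\theta^*)$. ∎

**Corollary 4.4 (Power-law memory).** *Let $h\propto(1+t)^{-1-\omega}$ with $0<\omega\le1$. From every simple initialization, the kernel learned by (1) converges to a limit $\hat h_n$ such that*
$$\|h-\hat h_n\|_{L^2}^2\le Ce^{-\sqrt n/2},\qquad\|h-\hat h_n\|_{L^1}\le\frac C\omega\,e^{-\omega\sqrt n/8}.$$
*Moreover, Theorem 4.2 applies with $T=(2/(\omega\varepsilon))^{C/\omega}$ as soon as $n\ge C'\omega^{-1}\log^2(2/(\omega\varepsilon))$. The constants $C$ and $C'$ are absolute.*

*Proof.* The density of $m$ is proportional to $\exp((1+2\omega)u-e^{2u})$. The normalizing constants of $m$ and $h$ are bounded above and below uniformly in $\omega$.

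Let $p=\lfloor\sqrt n\rfloor$. Split $[-p/2,p/2]$ into $p$ unit intervals, put $p$ neurons in each, and put the remaining neurons anywhere. Then $|b|\le(\tanh1)^p\le e^{-p/4}$ on $[-p/2,p/2]$, and the mass of $m$ outside this interval is $O(e^{-p/2})$. Since $\mathcal L\le(\int|b|\,dm)^2$, Theorem 4.3 gives the first bound.

By Lemma 3.5, $\hat h_n\ge0$ and $\int(h-\hat h_n)\ge0$. For any $t_0>0$, it follows that
$$\|h-\hat h_n\|_{L^1}\le2\int_0^\infty(h-\hat h_n)_+\,dt\le2\sqrt{t_0}\,\|h-\hat h_n\|_{L^2}+2\int_{t_0}^\infty h\,dt.$$
The choice $t_0=e^{\sqrt n/4}$ gives the second bound. The last claim holds because $M=O(1/\omega)$ and the left-hand side of (12) is $O(e^{-2\omega U}/\omega)$. ∎

**Remark 4.5 (Role of learning the rates).** In the setting of Corollary 4.4, suppose that the $\theta_i$ are frozen in a fixed interval $[-U_0,U_0]$. Then the risk is at least $c\,n^{-1-2\omega}$ for large $n$, with $c>0$ depending on $U_0$ and $\omega$.

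To see this, take $s=-U_0-\frac12\log n$. The function $b$ has constant sign on $(-\infty,-U_0)$, and $|b|\ge(\frac{n-1}{n+1})^n\ge\frac19$ on $[s-1,s]$. This half-line therefore contributes at least a constant times $n^{-1/2-\omega}$, in modulus, to $G(s)$. The rest of the line contributes $O(e^{-c'\sqrt n})$, because this quantity bounds both $|b|$ on $[-U_0,\frac14\log n]$ and the mass of $m$ beyond $\frac14\log n$. Finally, $\mathcal L\ge G(s)^2$ by (7).

**Remark 4.6 (Role of the assumptions).** Assumption 2 cannot be dropped from Theorem 4.3. For $n=1$ we have $\mathcal L=\|h\|^2-(m*\operatorname{sech})^2$. This has a non-global local minimum when $m$ consists of two distant atoms of unequal mass.

Without positivity of $\nu$, gradient flow on $\mathcal L$ can fail at every width, even for a target of order two. Let $h=e^{-t}-\frac43e^{-2t}$. For rates $w_i>2$, put $A=\prod_i\frac{w_i-1}{w_i+1}$ and $B=\frac43\prod_i\frac{w_i-2}{w_i+2}$. Proposition 2.2 remains valid for signed measures and gives
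$$F_i=2w_i\Big(\frac B{w_i-2}-\frac A{w_i-1}\Big)\Big(\frac A{w_i+1}-\frac B{w_i+2}\Big).$$
All $F_i$ are positive when $A=B$, and $B/A$ increases with each $w_i$. So the flow never leaves the region $\{B>A\}$, which contains all configurations with large enough rates. In this region, $B\le\frac43A^2$ forces $A>\frac34$. Hence $\mathcal L=\|Ae^{-t}-Be^{-2t}\|^2\ge A^2/18>\frac9{16}\|h\|^2$.

## Conclusion

For completely monotone memory, gradient descent on the reduced risk does not get trapped at collisions between neurons and does not lose neurons at infinity. It reaches accuracy $\varepsilon$ at polylogarithmic width, in time polynomial in $1/\varepsilon$ and in the effective memory (Theorem 4.2). For power laws, it converges to the best network of any prescribed width (Theorem 4.3).

Three questions remain open.

- Our proofs use the exact readout and the population risk. We do not know whether they extend to joint training with comparable learning rates, or to finitely many observations.
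- For power laws, the width is polynomial in $1/\omega$, but our time bound has degree $O(1/\omega)$ in $1/\varepsilon$. Removing this dependence, or treating non-integrable memory, requires a finer confinement estimate than Proposition 3.4(1).
- It would be useful to find a substitute for complete monotonicity that covers oscillating kernels and complex rates.

## References

[1] Z. Allen-Zhu, Y. Li, Z. Song. On the convergence rate of training recurrent neural networks. *NeurIPS*, 2019.

[2] L. Baratchart, H. Stahl, F. Wielonsky. Asymptotic uniqueness of best rational approximants of given degree to Markov functions in $L^2$ of the circle. *Constr. Approx.* 17, 2001.

[3] L. Baratchart, F. Wielonsky. Rational approximation in the real Hardy space $H_2$ and Stieltjes integrals: a uniqueness theorem. *Constr. Approx.* 9, 1993.

[4] R. Barboni, G. Peyré, F.-X. Vialard. Ultra-fast feature learning for the training of two-layer neural networks in the two-timescale regime. arXiv:2504.18208, 2025.

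[5] D. Braess, W. Hackbusch. Approximation of $1/x$ by exponential sums in $[1,\infty)$. *IMA J. Numer. Anal.* 25, 2005.

[6] S. Cayci, A. Eryilmaz. Convergence of gradient descent for recurrent neural networks: a nonasymptotic analysis. arXiv:2402.12241, 2024.

[7] G. Flagg, C. Beattie, S. Gugercin. Convergence of the iterative rational Krylov algorithm. *Systems Control Lett.* 61, 2012.

[8] G. Golub, V. Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM J. Numer. Anal.* 10, 1973.

[9] A. Gu, T. Dao. Mamba: linear-time sequence modeling with selective state spaces. arXiv:2312.00752, 2023.

[10] M. Hardt, T. Ma, B. Recht. Gradient descent learns linear dynamical systems. *JMLR* 19, 2018.

[11] E. Hazan, K. Singh, C. Zhang. Learning linear dynamical systems via spectral filtering. *NeurIPS*, 2017.

[12] D. Kammler. Least squares approximation of completely monotonic functions by sums of exponentials. *SIAM J. Numer. Anal.* 16, 1979.

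[13] J. Kieffer. Uniqueness of locally optimal quantizer for log-concave density and convex error weighting function. *IEEE Trans. Inform. Theory* 29, 1983.

[14] Z. Li, J. Han, W. E, Q. Li. On the curse of memory in recurrent neural networks: approximation and optimization analysis. *ICLR*, 2021.

[15] Z. Li, J. Han, W. E, Q. Li. Approximation and optimization theory for linear continuous-time recurrent neural networks. *JMLR* 23, 2022.

[16] L. Meier, D. Luenberger. Approximation of linear constant systems. *IEEE Trans. Automat. Control* 12, 1967.

[17] M. Nayeri, W. K. Jenkins. Alternate realizations to adaptive IIR filters and properties of their performance surfaces. *IEEE Trans. Circuits Syst.* 36, 1989.

[18] D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.* 11, 1964.

[19] A. Orvieto, S. Smith, A. Gu, A. Fernando, C. Gulcehre, R. Pascanu, S. De. Resurrecting recurrent neural networks for long sequences. *ICML*, 2023.

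[20] T. Söderström, P. Stoica. Some properties of the output error method. *Automatica* 18, 1982.

[21] G. Szegő. *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.

[22] J. L. Walsh. *Interpolation and Approximation by Rational Functions in the Complex Domain*. American Mathematical Society, 1935.

[23] P. Marion, R. Berthier. Leveraging the two-timescale regime to demonstrate convergence of neural networks. *NeurIPS*, 2023.
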